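\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rd}{rd}

\begin{document}
\title{Subexponential Approximation for Group-Fair\\ Euclidean $k$-Center by Sorting and Sweeping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group-fair $k$-center asks for $k$ clusters of small radius in which every color has a share within prescribed limits. Kar, Roy and Sahu recently gave a bicriteria algorithm for this problem in $\R^d$, with continuous centers, whose dependence on $k$ is subexponential. It loses a factor $1+\eps$ in the radius and a factor $\lambda>1$ in the fairness limits. Their proof uses sphere separators, an enumeration of sign conditions of polynomials, a recursion over tables of witnesses, and network flows.

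We give a short elementary proof that needs none of these tools. We snap the points to a lattice and sort them along shifted columns. In this order, some near-optimal fair clustering consists of few intervals, and few of its clusters are unfinished at any position. A left-to-right search with rounded counters then finds the required clustering. For $c$ colors the running time is $(k/\eps)^{\Oh_{c,d,\lambda}(k^{1-1/d}/\eps)}n^{\Oh(1)}$. This matches the original bound, and the exponent of $n$ no longer depends on $d$.
\end{abstract}

\section{Introduction}
The $k$-center problem asks us to split a point set into at most $k$ clusters so that the largest cluster radius is as small as possible. When the points represent people, one may also want each demographic group, or color, to be suitably represented in each cluster. Chierichetti et al.~\cite{CKLV17} introduced this requirement for two colors. Bercea et al.~\cite{BGK19} and Bera et al.~\cite{BCFN19} studied the version with a lower and an upper limit on the share of every color, which is the one considered here.

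For ordinary $k$-center in $\R^d$, Agarwal and Procopiuc~\cite{AP02} obtained exact and approximate algorithms with $k^{1-1/d}$ in the exponent; see also Bandyapadhyay et al.~\cite{BFM22}. Fairness adds a difficulty to such algorithms. It is no longer enough to know that a point is covered, because one must also remember how many points of each color every unfinished cluster has received.

The closest work to ours is that of Kar, Roy and Sahu~\cite{KRS26}, who overcame this difficulty. They split the instance recursively using the sphere-separator theorem~\cite{MTTV97}, and list the possible separators with an algorithm from real algebraic geometry. Each recursive call keeps one witness assignment for every vector of bucketed color counts. Points at the leaves and on the separators are assigned by flows with lower bounds.

\subsection{Our Contributions}
We give a simpler, self-contained proof of the main theorem of~\cite{KRS26}. That paper states it with $n^{\Oh(d)}$ in place of $n^{\Oh(1)}$.

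\begin{theorem}\label{thm:main}
Fix $d\ge2$, $c\ge1$ and $\lambda>1$. There is a deterministic algorithm with the following guarantee. It is given $0<\eps\le1$ and an instance of group-fair $k$-center with $n$ points in $\R^d$, $c$ colors and continuous centers, whose best exactly fair clustering has radius $R^\star$. It returns a $\lambda$-fair clustering with at most $k$ centers and radius at most $(1+\eps)R^\star$ in time
\[
\left(\frac{k}{\eps}\right)^{\Oh_{c,d,\lambda}(k^{1-1/d}/\eps)}n^{\Oh(1)} .
\]
\end{theorem}

The individual techniques we use are known. From~\cite{KRS26} we keep the grid of candidate centers, the idea of storing approximate color counts only for active centers, and two one-line facts about fairness, which we prove again. Averaging over shifted grids goes back to Hochbaum and Maass~\cite{HM85}. Cutting space into strips and sweeping them to get an exponent $k^{1-1/d}$ follows Agarwal and Procopiuc~\cite{AP02}; see also Marx and Sidiropoulos~\cite{MS14}. Moving the input points to few locations is the usual coreset step, used for fair $k$-center in~\cite{CPP24}. Rounding the counters of a dynamic program to powers of a number close to $1$ is a standard device, developed for width parameters by Lampis~\cite{Lam14}.

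What we add is the observation that one sorted order bounds both the number of counters and the number of times they are rounded (Lemma~\ref{lem:order}). This makes the separators, the recursion, the witnesses and the flows unnecessary.

\medskip
\noindent\textbf{Organization of the Paper.}
Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:over} explains the idea. Section~\ref{sec:algo} gives the algorithm, Section~\ref{sec:correct} proves it correct, and Section~\ref{sec:time} bounds its running time. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
The input consists of a set $P$ of $n\ge1$ points in $\R^d$, each with a color in $[c]=\{1,\dots,c\}$, an integer $k\ge1$, and numbers $0\le\alpha_i\le\beta_i\le1$ for $i\in[c]$. Several points may share a location. For $X\subseteq P$, the vector $\chi(X)\in\Z_{\ge0}^c$ lists the number of points of each color in $X$. For $x\in\R_{\ge0}^c$ we write $|x|=\sum_i x_i$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. As in~\cite{KRS26}, we compute with real numbers and may round them to a grid.

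\begin{definition}[$\mu$-Fairness]
For $\mu\ge1$, a vector $x\in\R_{\ge0}^c$ is \emph{$\mu$-fair} if
\[
\frac{\alpha_i}{\mu}\,|x|\le x_i\le\mu\beta_i\,|x|\qquad\text{for all } i\in[c].
\]
\end{definition}

\begin{definition}[Group-Fair Euclidean $k$-Center]
A \emph{clustering} is a map $\phi:P\to\R^d$ that takes at most $k$ values, called its \emph{centers}. Its \emph{radius} is $\max_{p\in P}\|p-\phi(p)\|$. It is $\mu$-fair if $\chi(\phi^{-1}(a))$ is $\mu$-fair for every center $a$, and \emph{exactly fair} if it is $1$-fair. We assume that an exactly fair clustering exists and write $R^\star$ for the least radius of one.
\end{definition}

Since a share never exceeds $1$, our $\lambda$-fairness is the $\lambda$-relaxed fairness of~\cite{KRS26}.

\medskip
\noindent\textbf{Basic Properties.}

\begin{property}\label{prop:merge}
A sum of $\mu$-fair vectors is $\mu$-fair. In particular, merging clusters that share a center preserves $\mu$-fairness.
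\end{property}

\begin{property}\label{prop:close}
Let $x,y\in\R_{\ge0}^c$ and $\eta\ge1$ satisfy $y\le x\le\eta y$. If one of $x,y$ is $\mu$-fair, then the other is $\eta\mu$-fair.
\end{property}

Property~\ref{prop:merge} follows by adding the defining inequalities. In Property~\ref{prop:close}, either both vectors are zero or $0<|y|\le|x|\le\eta|y|$. In the second case $\frac{y_i}{\eta|y|}\le\frac{x_i}{|x|}\le\frac{\eta y_i}{|y|}$ for every $i$, which gives the claim.

\section{Technical Overview}\label{sec:over}
Suppose the points are listed as $p_1,\dots,p_n$, and let $\phi$ be a clustering. A \emph{run} is a maximal interval of the list on which $\phi$ is constant. A center $a$ is \emph{active at $j$} if $\phi(p_{j_1})=\phi(p_{j_2})=a$ for some $j_1\le j\le j_2$.

We build $\phi$ from left to right, one run at a time, and keep color counters only for the active centers. With $w$ active centers, exact counters could take about $n^{cw}$ values, which is too many. We therefore round a counter after each addition. With $M$ runs there are only $M$ additions, so a relative precision of order $1/M$ suffices. Each counter then has $\Oh_\lambda(M\log n)$ values, and a factor $(\log n)^{cw}$ is affordable.

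It remains to find a list for which $w$ and $M$ are both small. We snap everything to a lattice in which the radius is $r=\Oh_d(1/\eps)$, and sweep columns of side about $k^{1/d}$ one after another. An active center is close either to a column wall or to the current cross-section of the column. For a suitable shift, there are $\Oh_d(rk^{1-1/d})$ centers of each kind. Points with the same location and color are interchangeable, so we can also arrange that each cluster has only $\Oh_{c,d}(r^d)$ runs.

\section{Algorithm}\label{sec:algo}
The only possible clustering of radius $0$ is $\phi(p)=p$, and we test it first. From now on we assume $R^\star>0$.

\medskip
\noindent\textbf{Snapping to a Lattice:}
We try every positive distance $D$ between two input points and every integer $r$ with $1\le r\le 6d/\eps$. Put
\[
\delta=\frac{\eps D}{4d},\qquad M=ck(4r+1)^d .
\]
For $z\in\R^d$, let $\hat z$ be a point of $\Z^d$ nearest to $z/\delta$, so that $\|\hat z-z/\delta\|\le d/2$. The set of candidate centers is
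\[
F=\{a\in\Z^d:\|\hat p-a\|\le r\text{ for some }p\in P\}.
\]
A \emph{lattice solution} is an exactly fair clustering $\phi:P\to F$ with $\|\hat p-\phi(p)\|\le r$ for all $p\in P$.

\begin{lemma}\label{lem:snap}
For some guess $(D,r)$, a lattice solution exists, $|F|\le M$, and $\delta(r+d/2)\le(1+\eps)R^\star$.
\end{lemma}
\begin{proof}
Take an optimal exactly fair clustering, and let $D$ be the largest diameter of one of its clusters. Then $D\le2R^\star$. Also $R^\star\le D$, because we could center each cluster at one of its own points. Let $r=\lceil R^\star/\delta\rceil+d$. Then $r\le4d/\eps+1+d\le6d/\eps$ and
\[
\delta(r+d/2)\le R^\star+2d\delta=R^\star+\eps D/2\le(1+\eps)R^\star .
\]
Replace every center $a$ by $\hat a$. A point $p$ of its cluster satisfies $\|\hat p-\hat a\|\le R^\star/\delta+d\le r$, so by Property~\ref{prop:merge} we obtain a lattice solution. Every point of $F$ is within distance $2r$ of one of its at most $k$ centers, and hence $|F|\le k(4r+1)^d\le M$.
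\end{proof}

\noindent\textbf{Sorting Along Columns:}
Let $b=\lceil k^{1/d}\rceil$, and try every shift $t\in\{0,\dots,b-1\}$. Writing $z[m]$ for the $m$th coordinate, define the \emph{column} of $z\in\Z^d$ as
\[
\col_t(z)=\left(\left\lfloor\frac{z[2]+t}{b}\right\rfloor,\dots,\left\lfloor\frac{z[d]+t}{b}\right\rfloor\right).
\]
A column has $b^{d-1}$ lattice points for each value of the first coordinate. The \emph{$t$-order} $p_1,\dots,p_n$ sorts $P$ lexicographically by the key
\[
\bigl(\col_t(\hat p),\ \hat p[1],\dots,\hat p[d],\ \text{color of }p\bigr),
\]
with ties broken arbitrarily. Put
\[
w=\left\lfloor\frac{2r(d-1)k}{b}\right\rfloor+(2r+1)b^{d-1}.
\]
Since $k^{1/d}\le b\le2k^{1/d}$, we have $w=\Oh_d(k^{1-1/d}/\eps)$.

\begin{lemma}\label{lem:order}
If a lattice solution exists, then there are a shift $t$ and a lattice solution that, in the $t$-order, has at most $M$ runs and at most $w$ active centers at every position.
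\end{lemma}
\begin{proof}
Let $\phi$ be a lattice solution. The snapped points assigned to a center $a$ lie in the cube $K_a=a+\{-r,\dots,r\}^d$. Say that $t$ \emph{cuts} $a$ if $\col_t$ is not constant on $K_a$. In that case $b$ divides $s+t$ for some coordinate $m\ge2$ and some integer $s$ with $a[m]-r<s\le a[m]+r$. There are $2r(d-1)$ pairs $(m,s)$, and each determines $t$. By averaging over the $b$ shifts, some $t$ cuts at most $2r(d-1)k/b$ centers. Fix this $t$.

\emph{Runs.} Call the set of all points with a given snapped location and color a \emph{block}. Each block is an interval of the $t$-order. Permuting the values of $\phi$ within a block gives another lattice solution with the same centers, since the color counts and the distances used do not change. We may thus assume that each cluster meets each block in an interval. A cluster meets at most $c(2r+1)^d$ blocks, so there are at most $ck(2r+1)^d\le M$ runs.

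\emph{Active centers.} Let $a$ be an uncut center that is active at $j$, say $\phi(p_{j_1})=\phi(p_{j_2})=a$ with $j_1\le j\le j_2$. Both $\hat p_{j_1}$ and $\hat p_{j_2}$ lie in $K_a$, and hence in the column of $a$. By the choice of the key, $\hat p_j$ lies in this column too, and
\[
a[1]-r\le\hat p_{j_1}[1]\le\hat p_j[1]\le\hat p_{j_2}[1]\le a[1]+r .
\]
So $a$ is one of the $(2r+1)b^{d-1}$ lattice points in the column of $\hat p_j$ whose first coordinate is within $r$ of $\hat p_j[1]$. Adding the cut centers gives at most $w$ active centers.
\end{proof}

\noindent\textbf{Sweeping with Rounded Counters:}
Let $\theta=\lambda^{1/(2M)}$ and $Y=\{0,1,\theta,\theta^2,\dots\}$. For $z\ge0$, let $\rd(z)$ be the largest element of $Y$ that is at most $z$. We apply $\rd$ to vectors coordinatewise. Note that
\begin{equation}\label{eq:round}
\rd(z)\le z\le\theta\,\rd(z)\qquad\text{whenever } z=0\text{ or }z\ge1 .
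\end{equation}

A \emph{state} is a tuple $(j,u,h,y)$. The integers $0\le j\le n$, $0\le u\le M$ and $0\le h\le k$ count the points assigned, the intervals assigned and the clusters closed so far. The last entry consists of a \emph{counter} $y_a\in Y^c$ for every $a\in F$, and at most $w$ of these counters may be nonzero. There are two kinds of moves, each allowed only if its result is again a state.
\begin{itemize}
\item \textsc{Assign}. Choose $a\in F$ and $j'>j$ such that $\hat p_{j+1},\dots,\hat p_{j'}$ are all within distance $r$ of $a$. Assign these points to $a$, and set
\[
y_a\gets\rd\bigl(y_a+\chi(\{p_{j+1},\dots,p_{j'}\})\bigr),\qquad j\gets j',\qquad u\gets u+1 .
\]
\item \textsc{Close}. Choose $a\in F$ such that $y_a$ is nonzero and $\sqrt\lambda$-fair. Set $y_a\gets0$ and $h\gets h+1$.
\end{itemize}
The states and moves form a directed graph. A \emph{sweep} is a path from the all-zero state to a state with $j=n$ and $y=0$. It assigns every point exactly once, and so defines a map $\phi:P\to F$.

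\begin{algorithm}[H]
\caption{Sort and Sweep}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $p\mapsto p$ takes at most $k$ values and is exactly fair, return it.
\FOR{each guess $(D,r)$ with $|F|\le M$ and each shift $t$}
\STATE Sort $P$ in the $t$-order.
\STATE Look for a sweep by breadth-first search from the all-zero state.
\STATE If one is found, with map $\phi$, record the map $p\mapsto\delta\,\phi(p)$.
\ENDFOR
\STATE Return a recorded map of least radius.
\end{algorithmic}
\end{algorithm}

\section{Correctness}\label{sec:correct}
We first show that the counters are accurate along every path. Soundness and completeness both follow from this.

\begin{lemma}\label{lem:count}
Consider any path from the all-zero state to a state $(j,u,h,y)$. For $a\in F$, let $X_a$ be the set of points assigned to $a$ since it was last closed, or since the start if it was never closed. Then
\[
y_a\le\chi(X_a)\le\sqrt\lambda\;y_a .
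\]
\end{lemma}
\begin{proof}
As $\theta^u\le\theta^M=\sqrt\lambda$, it suffices to prove $y_a\le\chi(X_a)\le\theta^uy_a$ by induction along the path. All three terms are zero at the start and just after $a$ is closed. A move at another center leaves $y_a$ and $X_a$ unchanged and does not decrease $u$. Finally, suppose that points with count vector $v$ are assigned to $a$. Each coordinate of $y_a+v$ is $0$ or at least $1$, so \eqref{eq:round} gives
\[
\rd(y_a+v)\le y_a+v\le\chi(X_a)+v\le\theta^u(y_a+v)\le\theta^{u+1}\rd(y_a+v).\qedhere
\]
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
The map $\phi$ defined by any sweep is a $\lambda$-fair clustering with $\|\hat p-\phi(p)\|\le r$ for all $p\in P$.
\end{lemma}
\begin{proof}
The distance bound is part of the \textsc{Assign} move. Whenever $a$ is closed, $y_a$ is $\sqrt\lambda$-fair, so $\chi(X_a)$ is $\lambda$-fair by Lemma~\ref{lem:count} and Property~\ref{prop:close}. At the end $y=0$, so every $X_a$ is empty by Lemma~\ref{lem:count}. The at most $k$ sets closed along the way therefore partition $P$. If several of them have the same center, their union is $\lambda$-fair by Property~\ref{prop:merge}.
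\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If some lattice solution has at most $M$ runs and at most $w$ active centers at every position, then a sweep exists.
\end{lemma}
\begin{proof}
Assign the runs of this solution to their centers from left to right, and close each center right after its last run. We check inductively that every move is allowed. The distance conditions hold, and $u\le M$ and $h\le k$ throughout. When $j$ points have been assigned, a center with a nonzero counter has received a point and has not yet been closed. It is thus active at $j$, so at most $w$ counters are nonzero. When we come to close $a$, the set $X_a$ is its whole cluster, which is nonempty and exactly fair. By Lemma~\ref{lem:count} and Property~\ref{prop:close}, $y_a$ is nonzero and $\sqrt\lambda$-fair. The path ends with $j=n$ and $y=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
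If $R^\star=0$, the first line of Algorithm~\ref{alg:main} returns an optimal solution. Otherwise, by Lemma~\ref{lem:sound}, every recorded map is a $\lambda$-fair clustering with at most $k$ centers. Take the guess $(D,r)$ from Lemma~\ref{lem:snap} and the shift $t$ from Lemma~\ref{lem:order}. By Lemma~\ref{lem:complete}, the search finds a sweep in this iteration. Its map $\phi$ satisfies
\[
\|p-\delta\phi(p)\|\le\delta\bigl(\|p/\delta-\hat p\|+\|\hat p-\phi(p)\|\bigr)\le\delta(d/2+r)\le(1+\eps)R^\star
\]
for all $p\in P$. The returned clustering has no larger radius. The running time is bounded in the next section.
\end{proof}

\section{Runtime Analysis}\label{sec:time}
\noindent\textbf{Guesses.}
There are $\Oh_d(n^2k^{1/d}/\eps)$ triples $(D,r,t)$. For each of them, constructing $F$ and sorting $P$ take time polynomial in $n$ and $M$.

\medskip
\noindent\textbf{States.}
Put $\Lambda=2+2/\ln\lambda$. By Lemma~\ref{lem:count}, every counter coordinate in a reachable state is at most $n$. The number of values it can take is therefore at most
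\[
L=2+\log_\theta n=2+\frac{2M\ln n}{\ln\lambda}\le\Lambda M(1+\ln n).
\]
The inequality $z^m\le m!\,e^z$ for $z\ge0$ gives $(1+\ln n)^{cw}\le(cw)^{cw}\,en$. We can describe $y$ by listing its at most $w$ nonzero counters together with their centers. Since $|F|\le M$, the number of possibilities for $y$ is at most
\[
(1+ML^c)^w\le(\Lambda M)^{2cw}(1+\ln n)^{cw}\le en\,(\Lambda cwM)^{2cw}.
\]
There are $(n+1)(M+1)(k+1)$ possibilities for $(j,u,h)$.

\medskip
\noindent\textbf{Total Time.}
A state has at most $M(n+1)$ outgoing moves. Computing a move and looking up its result in a search tree of visited states take time polynomial in $n$, $M$ and $w$. Both $M$ and $w$ are $\Oh_{c,d}(k/\eps^d)$, and $w=\Oh_d(k^{1-1/d}/\eps)$. The total time is therefore
\[
(\Lambda cwM)^{\Oh(cw)}\,n^{\Oh(1)}
\le\left(\frac{k}{\eps}\right)^{\Oh_{c,d,\lambda}(k^{1-1/d}/\eps)}n^{\Oh(1)},
\]
up to a constant factor depending on $c$, $d$ and $\lambda$. The exponent of $n$ is an absolute constant. This completes the proof of Theorem~\ref{thm:main}.

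\section{Conclusion}\label{sec:concl}
The subexponential bicriteria approximation of Kar, Roy and Sahu follows from one averaging argument, one rearrangement of identical points, and one path search. The geometry is confined to Lemmas~\ref{lem:snap} and~\ref{lem:order}, and fairness enters only through Properties~\ref{prop:merge} and~\ref{prop:close}. The loss in fairness comes entirely from rounding the counters. Our argument does not settle whether this loss can be avoided within the same running time, a question raised in~\cite{KRS26}.

\end{document}
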